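# Dynamic Spectrum Access with an Unknown Detector: The Cost of Protecting the Primary System and the Value of One Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret analyses of dynamic spectrum access treat the primary traffic as unknown and the spectrum sensor as calibrated, so that the constraint on collisions with the primary system is met without learning. We remove the second assumption. Distributed secondary users know neither the traffic nor the noise and signal distributions, yet must meet the collision constraint in every slot. Under smoothness and nondegeneracy conditions, we determine the optimal order of the system regret over $T$ slots. With ordinary acknowledgements, logarithmic regret is impossible: the optimal order is $\sqrt T$ on every instance, and for a single user we find the exact leading constant. If an acknowledgement can carry one more bit, the optimal order is $\log T$, and no richer feedback improves it. The bit says whether the receiver measured more energy in the previous slot than in the current one. The resulting policy needs no calibration at either end of a link and no control packets. It meets the collision constraint for every sequence of primary activity.**

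***Index Terms*—Dynamic spectrum access, imperfect sensing, unknown detector, system regret, decentralized multi-armed bandit, one-sided feedback, distribution-free calibration.**

## I. Introduction

We study dynamic spectrum access (DSA) in which the secondary users must learn how to sense as well as where to sense. Our starting point is the problem of Liu and Zhao [1]. Each of several transmitter–receiver pairs senses one channel per slot and decides whether to transmit. The probability of transmitting on a busy channel may not exceed a given level $\zeta$. Liu and Zhao showed that unknown traffic costs only logarithmic regret.

In that result, the constraint is met by setting the detector to a miss probability of exactly $\zeta$. This requires the distribution of the sensed signal, which depends on the noise level, the path loss and the fading. Uncertainty about these quantities is a basic obstacle to spectrum sensing [2], and any fixed safety margin causes linear regret. We ask what protection costs when the detector is part of the unknown model.

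### A. Learning a Constraint from Censored Data

A transmitter learns the true state of a channel only when it transmits. The miss probability is the number of primary collisions divided by the number of busy slots. The denominator consists mostly of slots in which the user stayed silent. To estimate it, the user must transmit exactly when its detector advises against doing so, and these transmissions count against the constraint.

Two further difficulties were identified in [1]. A user cannot tell primary collisions from secondary ones, and the two ends of a link sense different signals. We show that the second difficulty resolves both the first one and the censoring. The receiver's measurement is an independent view of the slots in which nothing was sent, and an acknowledged slot gives it a reference known to be idle.

### B. Main Results

Call a policy *safe* if it meets the constraint in every slot, whatever the unknown distributions are. These distributions are nonparametric and may differ across users and channels.

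1. With ordinary acknowledgements (ACKs), every safe policy has regret $\Omega(\sqrt T)$ on every smooth instance in which sharing a channel does not pay. This holds even if the users are centralized and the policy is tuned to that instance. The reason is that the regret in each slot is at least of the order of the reciprocal of the regret so far.
2. A decentralized policy attains the order $\sqrt T$ with an explicit constant. For a single user, this constant is optimal.
3. With one extra bit in each ACK, a decentralized policy attains regret $O(\log T)$. It remains safe under arbitrary primary traffic and under secondary collisions. No feedback about past slots gives a smaller order.

### C. Related Work

Logarithmic regret under imperfect sensing was obtained in [1], [3] for a detector with fixed error probabilities. Later work on the decentralized multi-armed bandit (MAB) used collisions to communicate [4], attained the centralized constant [5], and treated user-dependent rewards [6] and unobserved collisions [7]; see the survey [8]. These works have no collision constraint to learn. Our channel assignment step uses the signaling idea of [4], [7], and the new content lies in learning the detector. Unnikrishnan and Veeravalli [9] learn the primary signal statistics within a known parametric family.

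Observing a label only after a positive decision is called apple tasting [10]. The closest constrained problem is that of Bechavod *et al.* [11]. They equalize false positive rates in every round and obtain regret $\tilde O(\sqrt T)$, with the constraint relaxed by about $T^{-1/4}$. Ge *et al.* [12] obtain regret $\tilde O(\sqrt T)$ for a coverage constraint under which conservative thresholds reveal more data. In our problem they reveal less. Both papers require the constraint with high probability over the history. We use the per-slot probability of [1], with no relaxation.

Calibration by ranks comes from conformal prediction [13]. For noisy labels, the finite-sample correction in [14] has order $k^{-1/2}$ with $k$ samples. Our labels have mean zero in idle slots, which allows a loss of order $1/k$ at an unknown noise level. Identification from two conditionally independent tests goes back to [15]; see [16] for a recent use.

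Several proof ideas have earlier sources. The added-sample argument in Lemma 3 is in the spirit of [17], and identity (9) is familiar from [18]. Square-root regret caused by an uninformative optimal action, and the use of the van Trees inequality to prove it, appear in dynamic pricing [19], [20]. The estimator in Appendix C is that of [21], with variance-optimal sampling as in [22]. To our knowledge, the three results above are new.

## II. Network Model

There are $N$ channels and $M<N$ users. The users have distinct indices, share a slot clock, and know the horizon $T$. The states $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$ are independent across channels and slots. Channel $n$ is idle with unknown probability $\theta_n\in(0,1)$. Put $\beta_n=1-\theta_n$.

In slot $t$, both ends of user $m$ tune to a channel $a_m(t)$. As in [1], this choice may depend only on information common to both ends. Before any secondary transmission, the transmitter measures a real statistic $X_m(t)$, such as the received energy, and the receiver measures its own statistic $Y_m(t)$. All measurements are independent given the channel states.

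On channel $n$, the distribution function of $X_m(t)$ is $F_{mn}$ if the channel is busy and $\rho_{mn}\circ F_{mn}$ if it is idle. Here $F_{mn}$ is continuous. The receiver operating characteristic (ROC) $\rho_{mn}:[0,1]\to[0,1]$ is continuous and concave, with $\rho_{mn}(0)=0$ and $\rho_{mn}(1)=1$. Thus a threshold with miss probability $\delta$ has false alarm probability $1-\rho_{mn}(\delta)$. For independent receiver measurements under the two states, define

$$\gamma_{mn}=\Pr\{Y^{\rm busy}>Y^{\rm idle}\}-\Pr\{Y^{\rm busy}<Y^{\rm idle}\}.$$

A *model* $\nu$ consists of the $\theta_n$ and all these distributions. All of it is unknown. A model is *regular* if every $\rho_{mn}$ is twice continuously differentiable on $(0,1)$ with $\rho_{mn}''<0$, and every $\gamma_{mn}>0$. The Gaussian energy detector of [1, Sec. V] is regular at every positive signal-to-noise ratio, since its likelihood ratio is exponential in the energy.

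A transmission succeeds if the channel is idle and no other user transmits on it. A success is followed by an error-free ACK, and a transmission without an ACK is a NAK. A *plain* ACK carries no other information. A *one-bit* ACK also carries a bit chosen by the receiver.

Fix $\zeta\in(0,1)$. A policy is *safe* if, in every regular model,

$$\Pr\{m\text{ transmits in slot }t\mid a_m(t)=n,\ S_n(t)=0\}\le\zeta\qquad\forall\, m,n,t. \tag{1}$$

The probability includes the randomness of past observations. A user transmits *blindly* with probability $p$ if it does so by a coin toss that ignores its current measurement. This satisfies (1) whenever $p\le\zeta$.

## III. A Constrained Decentralized MAB Formulation

An assignment $a=(a_1,\dots,a_M)$ is *orthogonal* if its entries are distinct. Let $\mu_{mn}=\theta_n\rho_{mn}(\zeta)$ and $\mu(a)=\sum_m\mu_{ma_m}$. Let $\mu^*$ be the maximum of $\mu(a)$ over orthogonal assignments. Following [1], the system regret is

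$$R_T(\nu)=T\mu^*-\mathbb E[\text{number of successes in }T\text{ slots}].$$

We write $r_t$ for the regret in slot $t$ and $R_t=r_1+\dots+r_t$. The letter $K$ denotes positive constants that may depend on $\nu,\zeta,M,N$, but not on $t$ or $T$.

For the analysis, fix a regular model and use the coordinate $u=F_{mn}(X)$. It is uniform in busy slots and has density $\rho'_{mn}$ in idle slots. A *test* $\phi_m(u)\in[0,1]$ gives the probability of transmitting, and its miss probability is $\delta_m=\int\phi_m$. Let $\Phi(a,\phi)$ be the expected number of successes. With prices $\lambda_{mn}=\theta_n\rho'_{mn}(\zeta)>0$, define the *priced loss*

$$\ell(a,\phi)=\mu^*-\Phi(a,\phi)+\sum_m\lambda_{ma_m}(\delta_m-\zeta).$$

For orthogonal $a$, the monotonicity of $\rho'$ gives

$$\ell=\mu^*-\mu(a)+\sum_m\theta_{a_m}\int_0^1|\rho_{ma_m}'(u)-\rho_{ma_m}'(\zeta)|\;|\phi_m(u)-\mathbb I\{u\le\zeta\}|\,du. \tag{2}$$

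If $\ell_t$ is the priced loss in slot $t$, then

$$r_t=\mathbb E\ell_t+\sum_{m,n}\lambda_{mn}\sigma_{mn}(t),\qquad \sigma_{mn}(t)=\mathbb E[\mathbb I\{a_m(t)=n\}(\zeta-\delta_m(t))]. \tag{3}$$

Safety says that $\sigma_{mn}(t)\ge0$.

We use two conditions, the first for upper bounds and the second for lower bounds.

**C1.** The users are given a family $\mathcal A$ of at least two orthogonal assignments, exactly one of which, $a^*$, attains $\mu^*$.

**C2.** The infimum of $\ell(a,\phi)$ over nonorthogonal $a$ and all tests is positive.

If the optimal assignment is unique, $\mathcal A$ can contain all orthogonal assignments. For identical users and distinct channel qualities, as in [1], one takes the assignments with $a_1<\dots<a_M$.

Condition C2 says that sharing a channel does not pay. It plays the role of footnote 5 in [1] and is vacuous for $M=1$. It holds, for example, if $1-\rho_{mn}(\zeta/2)\le\epsilon$ for all $m,n$ and $3M\epsilon$ is less than the $M$th largest $\theta_n$. Indeed, concavity gives $\lambda_{mn}\zeta\le2\epsilon$, and a nonorthogonal assignment uses at most $M-1$ channels.

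**Theorem 1:** On every regular model satisfying C1 and C2, the optimal order of the system regret is $\sqrt T$ with plain ACKs and $\log T$ with one-bit ACKs. Specifically, every safe policy satisfies, for all $T$,

$$R_T(\nu)\ge\sqrt T/K\quad\text{(plain)},\qquad R_T(\nu)\ge(\log T)/K\quad\text{(one-bit)}.$$

Both orders are attained by safe decentralized policies that do not depend on $\nu$.

*Proof:* The upper bounds are Theorems 2 and 3. For the lower bounds, let a central controller choose all channels and tests. In the *censored system*, it sees all past transmitter measurements, transmissions and plain ACKs. In the *fully observed system*, it also sees all past states and receiver measurements. These systems can simulate every policy with plain and one-bit ACKs, respectively.

**Lemma 1:** Let $\nu$ be regular and satisfy C2. Every safe policy has

$$r_t\ge\frac1{K(1+R_{t-1})}\ \text{ in the censored system},\qquad r_t\ge\frac1{Kt}\ \text{ in the fully observed system}.$$

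The first bound gives $(1+R_t)^2\ge(1+R_{t-1})^2+2/K$. Summing this inequality, or the second bound, proves the theorem. ∎

*Proof of Lemma 1:* Fix a continuously differentiable probability density $\psi$ with compact support $J\subset(\zeta,1)$. For every action and every $m$,

$$(\delta_m-\zeta)^2+\int_J\phi_m\le K\ell. \tag{4}$$

For nonorthogonal actions this follows from C2. For orthogonal ones it follows from (2), because $|\rho'(u)-\rho'(\zeta)|\ge|u-\zeta|/K$ and $\int|u-\zeta|f(u)\,du\ge\frac14(\int f)^2$ whenever $0\le f\le1$.

*An alternative model.* Define $\nu_h$ by giving the pair (state, $u$) the joint density

$$\beta_n-h\psi(u)\quad\text{(busy)},\qquad\theta_n\rho'_{mn}(u)+h\psi(u)\quad\text{(idle)} \tag{5}$$

for each $m,n$. The coordinate $u$, and the quantities $\delta_m$ and $\ell$, remain those of $\nu$. The receivers' conditional distributions are unchanged, and the measurements remain independent given the states. The busy probability becomes $\beta_n-h$. For small $|h|$, the ratio of the idle density to the busy density still has a negative derivative. Hence $\nu_h$ is regular. Take $0<h\le1$ small enough for this.

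*Information.* The likelihood ratio of all data in one slot is $1+O(h)$ uniformly. The K-L divergence from $\nu$ to $\nu_h$ in one slot is therefore at most $Kh^2$.

In the censored system it is at most $Kh^2\ell$. For nonorthogonal actions, this follows from C2. For orthogonal actions, (5) preserves the distribution of $u$. It changes the conditional busy probability only on $J$, by $O(h)$, and there this probability is bounded away from $0$ and $1$. Since the state is seen only after a transmission, the divergence is at most $Kh^2\sum_m\int_J\phi_m$. Now apply (4).

Let $D$ be the divergence between the distributions of the history before slot $t$. The chain rule and (3) give

$$D\le Kh^2\Lambda, \tag{6}$$

where $\Lambda=1+R_{t-1}$ in the censored system and $\Lambda=t$ in the fully observed system.

*Safety.* Consider user 1 in slot $t$, and define the function of the history

$$f=h\int\psi\phi_1-\beta_{a_1}(\delta_1-\zeta)\le2.$$

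Under $\nu_h$, constraint (1) reads

$$\mathbb E_h\Big[\mathbb I\{a_1=n\}\Big(\int\phi_1(\beta_n-h\psi)-\zeta(\beta_n-h)\Big)\Big]\le0.$$

Summing over $n$ gives $\mathbb E_hf\ge\zeta h$. Under $\nu$, (3) and (4) give $\mathbb Ef\le Kr_t$ and $\mathbb Ef^2\le Kr_t$.

Let $p,p_h$ be the densities of the history. We have

$$p_h-p=(\sqrt{p_h}-\sqrt p)^2+2\sqrt p(\sqrt{p_h}-\sqrt p),\qquad\int(\sqrt{p_h}-\sqrt p)^2\le D.$$

By the Cauchy–Schwarz inequality and (6),

$$\zeta h\le\mathbb Ef+2D+2\sqrt{D\,\mathbb Ef^2}\le\mathbb Ef+\mathbb Ef^2+3D\le Kr_t+Kh^2\Lambda.$$

Take $h=\xi/\Lambda$ with a constant $\xi>0$ so small that the last term is at most $\zeta h/2$. The lemma follows. ∎

## IV. An Order-Optimal Decentralized Policy

In this section we construct the CBC (Calibration by Comparison) policy for one-bit ACKs. Put $\zeta'=\zeta-1/T$. We assume $T\ge6/\zeta$; for smaller $T$ the users transmit blindly with probability $\zeta$.

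We use three standard bounds.

- *Hoeffding:* a sum of $k$ independent variables in $[-H,H]$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2kH^2)}$.
- *Chernoff:* a binomial variable with mean $\bar k$ is below $\bar k/2$ with probability at most $e^{-\bar k/8}$.
- *DKW* [23]: the empirical distribution function of $k$ i.i.d. samples has uniform error above $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. This also covers counts of samples with a given mark, by moving the unmarked samples to $+\infty$.

### A. The General Structure

Time is divided into epochs $j=1,2,\dots$, common to all users. Epoch $j$ has $Q=MN(M+1)$ blocks of $b_j=4^j\lceil2\log T\rceil$ slots.

Each user starts in *search mode*, where it transmits only blindly and learns $a^*$. It then moves permanently to *access mode*, where it stays on one channel and recomputes its test after each epoch. In both modes, all channels and tests for an epoch are fixed when the epoch begins.

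### B. Synchronization and Channel Assignment

The blocks are labeled $(m,n)$ or $(m,m',n)$. A searching user that is not named in the label stays silent on channel 1.

In block $(m,n)$, user $m$ transmits blindly on channel $n$ with probability $\zeta$. Let $\hat x$ be the empirical $\zeta$-quantile of its NAKed measurements. Let $d_{mn}$ be the fraction of its ACKed measurements that are at most $\hat x$. This estimate of $\rho_{mn}(\zeta)$ is used in the *next* epoch. It is set to $0$ initially and whenever either sample is empty.

In block $(m,m',n)$ with $m'\ne m$, users $m$ and $m'$ transmit blindly on channel $n$ with probabilities $\zeta$ and $\zeta d_{m'n}$. If $m'=m$, user $m$ transmits blindly with probability $\zeta(1-\zeta d_{mn})$. In both cases, user $m$ receives ACKs at rate $\zeta\theta_n(1-\zeta d_{m'n})$.

Let $\hat p_n$ and $\hat p_{m'n}$ be user $m$'s numbers of ACKs per slot in the two kinds of block. After epoch $j\ge2$, it computes

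$$\tilde\beta_n=1-\hat p_n/\zeta,\qquad\tilde\mu_{m'n}=(\hat p_n-\hat p_{m'n})/\zeta^2,$$

both clipped to $[0,1]$. Let $\tilde\Delta$ be the gap between the two largest estimated values of assignments in $\mathcal A$. At the first $j\ge2$ for which

$$\tilde\Delta\,\min_n\tilde\beta_n\ge2E_j,\qquad E_j=21M\,2^{-j}/\zeta^2,$$

the user decides on the estimated best assignment. It follows the search schedule for two more epochs, and then enters access mode on its channel in that assignment. These decisions depend only on ACK counts, so the two ends always make the same ones.

**Lemma 2:** Under C1, there is a $j_0$, independent of $T$, such that the following hold with probability $1-O(T^{-3})$.

(i) In every epoch $j\ge2$ in which all users search, every $\tilde\mu_{m'n}$ is within $10\cdot2^{-j}/(\zeta^2\min_n\beta_n)$ of $\mu_{m'n}$.

(ii) From epoch $j_0$ on, every user $m$ is in access mode on channel $a_m^*$.

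*Proof:* See Appendix A. ∎

### C. Efficient Learning of the Threshold

Consider one user in access mode and drop the indices $m,n$. An ACK in an even slot $t$ carries the bit

$$W=\operatorname{sign}\big(Y(t-1)-Y(t)\big),$$

with ties broken by a fair coin. The transmitter pairs this bit with its own earlier measurement $X=X(t-1)$.

The ACK proves that slot $t$ was idle. Hence $W$ has mean $0$ if slot $t-1$ was idle and mean $\gamma$ if it was busy. It follows that

$$\mathbb E[W\,\mathbb I\{X\le x\}]=\gamma\beta F(x).$$

The busy distribution is thus observed at all $x$, up to an unknown factor that cancels in the rule below.

> **The Threshold Update of CBC**
>
> In its first access epoch, the user transmits blindly with probability $\zeta'$. After each access epoch, let $(X_i,W_i)$, $1\le i\le k$, be the pairs collected in that epoch, and put $s=\sqrt{6k\log T}$.
>
> 1. Assign each pair independently and uniformly to batch 1, 2 or 3. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $W_i$ over batches 1 and 2.
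> 2. Put $L=\lfloor\zeta'\Sigma_2\rfloor$, $V(x)=\sum_{i\in\text{batch }3}W_i\mathbb I\{X_i\le x\}$, and $\tau=\inf\{x:V(x)\ge L\}$.
> 3. If $k\ge1$ and $\Sigma_1\ge10s/\zeta$, accept $\tau$: in the next epoch, transmit exactly when $X\le\tau$. Otherwise, transmit blindly with probability $\zeta'$.

Here $\tau=-\infty$ if $L\le0$, and $\tau=+\infty$ if $V$ never reaches $L$. Although $V$ is not monotone, its first passage behaves like an order statistic.

**Lemma 3:** Let $(X_i,W_i)$ be finitely many independent pairs, with atomless $X_i$ and $W_i\in\{-1,0,1\}$. Let $P$ be a distribution of such a pair with $\mathbb E_P[W\mathbb I\{X\le x\}]=gF(x)$ for all $x$, where $g>0$. Suppose that $b$ of the pairs have distribution $P$, and that the others satisfy $\mathbb E[W_i\mathbb I\{X_i\le x\}]=0$ for all $x$. Let $V(x)=\sum_iW_i\mathbb I\{X_i\le x\}$, and define $\tau$ as above for a fixed integer $L$. Then

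$$\mathbb E\min\{L,V(\infty)-1\}\le g(b+1)\,\mathbb EF(\tau)\le L^+. \tag{7}$$

Moreover, for any $G>0$ and $z\in[0,1]$, almost surely,

$$G|F(\tau)-z|\le\sup_x|V(x)-GF(x)|+|L-Gz|. \tag{8}$$

*Proof:* Both claims are immediate for $L\le0$, so let $L\ge1$. Add one independent pair with distribution $P$. Let $V^*$ and $\tau^*$ refer to the enlarged sample, and let $\tau_{-i}$ refer to the enlarged sample without pair $i$.

The events $\{X_i\le\tau^*\}$ and $\{X_i\le\tau_{-i}\}$ coincide. Each says that the other pairs do not reach $L$ strictly to the left of $X_i$. Since $\tau_{-i}$ is independent of pair $i$,

$$\mathbb EV^*(\tau^*)=\sum_i\mathbb E[W_i\mathbb I\{X_i\le\tau_{-i}\}]=g(b+1)\,\mathbb EF(\tau).$$

The steps have size at most one, so $V^*(\tau^*)=L$ if $\tau^*$ is finite. Otherwise $V(\infty)-1\le V^*(\tau^*)<L$. This proves (7).

For (8), use $V(\tau)=L$ if $\tau$ is finite, and $V(\infty)<L$ otherwise. ∎

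We also need the following identity. If $B_2$ is binomial with parameters $(b,\frac12)$ and $B_3=b-B_2$, then

$$\mathbb E\frac{B_2}{B_3+1}=2^{-b}\sum_{i=0}^{b-1}\binom b{i+1}=1-2^{-b}. \tag{9}$$

### D. Safety and Order-Optimality

**Theorem 2:** (i) CBC is safe. In fact, it satisfies (1) for every fixed sequence of channel states, for all atomless distributions at the transmitters, and for all distributions at the receivers.

(ii) On every regular model satisfying C1, CBC has $R_T(\nu)=O(\log T)$.

*Proof:* (i) Only the tests computed by the update need attention. Fix the state sequence and an epoch $j$ that the user spends in access mode. Condition on all earlier epochs, which determine its channel, and on the set of even slots of epoch $j$ in which it receives an ACK. We may assume $k\ge1$.

All users' tests are fixed during the epoch. These ACKs therefore depend only on the transmitters' measurements and coins in even slots. The pairs $(X_i,W_i)$ use none of those variables, so they remain independent. Let $B$ be the number of pairs whose first slot is busy. These pairs satisfy $\mathbb E[W\mathbb I\{X\le x\}]=\gamma F(x)$, and for the others this expectation is zero. Both $\Sigma_1$ and $\Sigma_2$ have mean $\gamma B/3$.

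If $\gamma B/3<s$, Hoeffding's inequality shows that $\tau$ is accepted with probability at most $T^{-3}$. The expected miss probability is then at most $\zeta'+T^{-3}\le\zeta$.

Suppose that $\gamma B/3\ge s$. Then $\gamma\ge1/k$ and $\Pr\{\Sigma_2<0\}\le T^{-3}$. Let $\mathcal B$ consist of the members and values of batch 1. It determines whether $\tau$ is accepted. Let $B_2,B_3$ count the busy pairs in batches 2 and 3. Apply (7) conditionally on the partition and on the values in batch 2, and use $L^+\le\zeta'\Sigma_2+k\mathbb I\{\Sigma_2<0\}$. This gives

$$\mathbb E[F(\tau)\mid\mathcal B]\le\zeta'\,\mathbb E\Big[\frac{B_2}{B_3+1}\,\Big|\,\mathcal B\Big]+\frac k\gamma\Pr\{\Sigma_2<0\mid\mathcal B\}.$$

By (9), the first term is at most $\zeta'$, which is also the miss probability when $\tau$ is rejected. Averaging over $\mathcal B$, the expected miss probability is at most $\zeta'+k^2T^{-3}\le\zeta$.

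(ii) We use the following lemma.

**Lemma 4:** In a regular model, condition on all epochs before an access epoch and on the number $k$ of pairs collected in it.

(a) With probability at least $1-6T^{-3}$, the next test has miss probability at least $\zeta/2$.

(b) If $k\ge K\log T$, the expected throughput of the next test on an unshared channel is at least $\theta\rho(\zeta)-K/k$.

*Proof:* See Appendix B. ∎

Let $j\ge j_0$. By Lemmas 2 and 4(a), except with probability $O(T^{-3})$, the users begin epoch $j$ on $a^*$ with miss probabilities at least $\zeta/2$. Since $\rho(u)\ge u$, each user's $k$ is then binomial with mean at least $\theta\zeta Qb_j/4$.

Enlarge $j_0$ by a constant. The Chernoff bound then gives $k\ge\theta\zeta Qb_j/8\ge K\log T$, except with probability $T^{-3}$. By Lemma 4(b), the regret in each slot of epoch $j+1$ is at most $K/b_j+O(T^{-3})$. That epoch has $4Qb_j$ slots, so its regret is $O(1)$. There are $O(\log T)$ epochs, and the first $j_0$ of them contain $O(\log T)$ slots. ∎

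## V. The Leading Constant under Plain Acknowledgements

For one user and one channel of a regular model, put $\kappa=-\rho''(\zeta)$ and define

$$\eta(u)=\frac\beta{\beta+\theta\rho'(u)},\quad v(u)=\frac{\beta\theta\rho'(u)}{\beta+\theta\rho'(u)},\quad c(u)=\theta\big(\rho'(\zeta)-\rho'(u)\big)^+,\quad A=\frac{\theta\kappa\zeta^2}{2\beta^2}. \tag{10}$$

Here $\eta(u)$ is the probability that the channel is busy given $u$, and $v(u)$ is the conditional variance of the state times the density of $u$. The function $c(u)$ is the cost of transmitting above the optimal threshold. A small error $h$ in $\beta$ costs about $Ah^2$ per slot. Balancing the two costs leads to

$$C=2\sqrt A\int_\zeta^1\sqrt{vc}\,du=\zeta\theta\sqrt{\frac{2\theta\kappa}\beta}\int_\zeta^1\sqrt{\frac{\rho'(u)\,(\rho'(\zeta)-\rho'(u))}{\beta+\theta\rho'(u)}}\,du.$$

Let $C(\nu)$ be the sum of these constants over the pairs $(m,a^*_m)$.

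**Theorem 3:** (i) There is a safe decentralized policy with plain ACKs such that, on every regular model satisfying C1,

$$\limsup_{T\to\infty}R_T(\nu)/\sqrt T\le C(\nu).$$

(ii) Let $M=1$, let $\nu$ be regular with a unique best channel, and let $C'<C(\nu)$. There is a family $\{\nu_h:|h|\le h_0\}$ of such models, with $\nu_0=\nu$ and $C(\nu_h)\to C(\nu)$ as $h\to0$, with the following property. Every safe policy with plain ACKs has

$$\limsup_{T\to\infty}R_T(\nu_h)/\sqrt T\ge C'$$

for a dense set of $h$.

*Proof:* See Appendices C and D. ∎

**Corollary 1:** For a single user, the constant $C(\nu)$ in Theorem 3(i) cannot be replaced by $(1-\xi)C(\nu)$ for any $\xi>0$.

## VI. Extensions and Discussions

Knowledge of the horizon does not affect the orders. The upper bounds are sums of nonnegative per-slot bounds, so they also cover incomplete runs. Restarting CBC with horizons $2^{2^i}$, and the policy of Theorem 3 with horizons $2^i$, preserves safety and the orders $\log T$ and $\sqrt T$.

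Theorem 2(i) covers Markovian and nonstationary traffic, provided the primary system does not react to the secondary users. It also holds when several users settle on the same channel, because the threshold update never interprets a NAK. The regret bounds are proved only for i.i.d. traffic. The independence of the two ends' measurements given the state is essential to our analysis of the comparison bit.

Constraint (1) averages over the learning history. Appendix B shows that the realized miss probability $F(\tau)$ is also close to $\zeta$, with mean square error $O(1/k)$. Requiring it to stay below $\zeta$ with high probability is a different constraint, which we do not treat.

For $M\ge2$, we have determined the order with plain ACKs but only an upper bound on the constant. A user could leave its own channel to help calibrate another user's detector, and we do not know whether this lowers the constant.

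## VII. Conclusion

When the detector is unknown and ACKs are plain, learning to protect the primary system costs more than learning the best channels. It raises the optimal regret from order $\log T$ to order $\sqrt T$. One comparison bit from an uncalibrated receiver restores the logarithmic order, while keeping the collision constraint in every slot and under arbitrary primary traffic.

## Appendix A. Proof of Lemma 2

Couple the system with one in which all users search forever. The two agree until some user enters access mode. Put $\epsilon_j=2^{-j}$.

In block $(m,n)$, let $P_0(x)$ be the fraction of slots with a NAK and $X\le x$, and define $P_1(x)$ likewise for ACKs. Their means are $\zeta\beta F(x)$ and $\zeta\theta\rho(F(x))$. We have $2e^{-2b_j\epsilon_j^2}\le2T^{-4}$. By DKW, with probability $1-O(T^{-3})$, all these functions and all ACK rates are within $\epsilon_j$ of their conditional means in every epoch $j$. Assume this event.

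Consider an epoch with accuracy $\epsilon$. The quantile satisfies $P_0(\hat x-)\le\zeta P_0(\infty)\le P_0(\hat x)$, where $\hat x=-\infty$ if there is no NAK. Continuity of $F$ gives $|F(\hat x)-\zeta|\le2\epsilon/(\zeta\beta)$. The identity $P_1(\hat x)=dP_1(\infty)$ gives $|\theta d-\theta\rho(F(\hat x))|\le2\epsilon/\zeta$. Concavity gives $|\rho(u)-\rho(\zeta)|\le|u-\zeta|/\zeta$. Hence

$$|\theta d-\theta\rho(\zeta)|\le4\epsilon/(\zeta^2\beta).$$

The value $d$ used in epoch $j$ has $\epsilon=2\epsilon_j$, and $\tilde\mu$ is within $2\epsilon_j/\zeta^2$ of $\theta d$. This proves (i).

Let $\Delta>0$ be the true gap in $\mathcal A$, and put $\beta_*=\min_n\beta_n$. By (i), $|\tilde\Delta-\Delta|\le20M\epsilon_j/(\zeta^2\beta_*)$. Also $\tilde\Delta\le M$ and $|\tilde\beta_n-\beta_n|\le\epsilon_j/\zeta$. Therefore

$$|\tilde\Delta\min_n\tilde\beta_n-\Delta\beta_*|\le E_j.$$

Suppose that the first decision occurs after epoch $j$. Then $\Delta\beta_*\ge E_j$. In this epoch and the next two, $\Delta$ exceeds twice the error in the value of any assignment, so every decision made is $a^*$.

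All users search through epoch $j+2$. Since $\Delta\beta_*\ge4E_{j+2}$, they all decide by the end of that epoch. Finally, a decision occurs no later than the first $j\ge2$ with $3E_j\le\Delta\beta_*$, and this index does not depend on $T$. This proves (ii). ∎

## Appendix B. Proof of Lemma 4

The case $k=0$ is trivial. The states of odd slots are independent of the ACKs in even slots. The pairs are therefore i.i.d., with $\mathbb E[W\mathbb I\{X\le x\}]=gF(x)$ and $g=\gamma\beta>0$. Put $G=kg/3$ and

$$Z=\sup_x|V(x)-GF(x)|+|\Sigma_2-G|+1.$$

Apply DKW separately to the positive and negative steps of $V$, and Hoeffding's inequality to $\Sigma_2$. This gives $\Pr\{Z>3s\}\le6T^{-3}$ and $\mathbb EZ^2\le Kk$. By (8),

$$|F(\tau)-\zeta'|\le Z/G,\qquad\mathbb E(F(\tau)-\zeta)^2\le K/k. \tag{11}$$

(a) If $G<9s/\zeta$, then $\tau$ is accepted with probability at most $T^{-3}$, and the blind test has $\zeta'\ge\zeta/2$. Otherwise, $Z\le3s$ implies $F(\tau)\ge\zeta'-\zeta/3\ge\zeta/2$.

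(b) For $k\ge K\log T$ we have $G\ge11s/\zeta$, so $\tau$ is accepted except with probability $T^{-3}$. Let $k_2,k_3$ be the sizes of batches 2 and 3. The lower bound in (7), with $L\ge\zeta'\Sigma_2-1$, gives

$$\mathbb EF(\tau)\ge\zeta'\,\mathbb E\frac{k_2}{k_3+1}-\frac1g\mathbb E\frac1{k_3+1}-\frac1g\mathbb E\big(1+\zeta'\Sigma_2-V(\infty)\big)^+. \tag{12}$$

By (9), the first expectation is $1-\mathbb E2^{-k_2-k_3}=1-(2/3)^k$. The second is at most $3/(k+1)$. The third is exponentially small in $k$, because $\zeta'\Sigma_2-V(\infty)$ is a sum of $k$ i.i.d. variables in $[-1,1]$, each with mean $-(1-\zeta')g/3$. Since $k\le T$, we obtain $\mathbb EF(\tau)\ge\zeta-K/k$.

Regularity gives $\rho(\zeta)-\rho(u)\le\rho'(\zeta)(\zeta-u)+K(u-\zeta)^2$ on $[0,1]$. Substituting $u=F(\tau)$ and using (11) proves (b). ∎

## Appendix C. Proof of Theorem 3(i)

### 1) The policy

Put

$$T_1=\lceil T^{2/5}\rceil,\quad T_2=\lceil T^{2/3}\rceil,\quad w=T^{-1/10},\quad\alpha=1/\log T,\quad\omega=2\sqrt T/T_2.$$

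Assume that $16w\le\zeta$, $\zeta+\alpha+w\le1$, $\alpha\le\frac12$, $\omega/\alpha\le w$, and that the stages below fit within $T$ slots. This holds beyond a horizon depending only on $\zeta,M,N$. For smaller $T$, transmit blindly with probability $\zeta$.

All users follow the search schedule through the first epoch $j\ge2$ with $b_j\ge T^{1/4}$. Each then moves permanently to its channel in its estimated best assignment. They run the following stages simultaneously.

*Stage 1.* Transmit blindly with probability $\zeta$ for $T_1$ slots. Let $\hat\theta$ be the ACK rate divided by $\zeta$, clipped to $[\alpha,1-\alpha]$. Let $\hat\rho(u)$ be the fraction of ACKed measurements that are at most the empirical $u$-quantile of the NAKed ones, or $0$ if either sample is empty. For $u\in[\zeta/2,1]$, put

$$y(u)=\min\Big\{\frac1\alpha,\ \sup_{u\le u'\le1}\frac{\hat\rho(u'-w)-\hat\rho(u'-2w)}w\Big\},\qquad\hat\kappa=\frac{y(\zeta)-y(\zeta+\alpha)}\alpha.$$

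Define $\hat\eta,\hat v,\hat c,\hat A$ by substituting $\hat\theta,1-\hat\theta,y,\hat\kappa$ for $\theta,\beta,\rho',\kappa$ in (10). Clip $\hat A$ to $[\alpha,1/\alpha]$, and set $\hat\eta=0$ below $\zeta/2$. The function

$$q(u)=\sqrt{\hat A\,\frac{\hat v(u)+\alpha}{\hat c(u)+\alpha}}$$

is nonincreasing and takes values in $[\alpha^2,1/\alpha]$.

*Stage 2.* Transmit blindly with probability $\zeta$ for $T_1$ more slots. If there are $k$ NAKs, put

$$\hat F(x)=\frac{1+\#\{\text{NAKed measurements}<x\}}{k+1}.$$

*Stage 3.* Give each of the next $T_2$ slots type I or type II by a private fair coin. In type I, transmit exactly when $\hat F(X)\le\zeta+w$. In type II, transmit with probability $p(\hat F(X))$, where $p(u)=1$ for $u\le z$ and $p(u)=\omega q(u)$ for $u>z$. Choose $z\in[\zeta-2w,\zeta-w]$ so that $\int_0^1p=\zeta-w$. This is possible because $\omega q\le w$.

Let $I_t$ indicate a transmission. Let $W_t\in\{0,1\}$ indicate that a transmission in slot $t$ would fail; it is observed when $I_t=1$. With $\hat\eta$ and $p$ evaluated at $\hat F(X(t))$, compute

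$$\Sigma=\sum_{t\text{ of type II}}\Big[\hat\eta+\frac{I_t}p(W_t-\hat\eta)\Big].$$

Each term has conditional mean $W_t$ and absolute value at most $H=2/(\omega\alpha^2)$. In this appendix, put $s=H\sqrt{8T_2\log T}$. Then $s/T_2=o(w)$.

*Stage 4.* If $\Sigma<2s$, stay silent. Otherwise, let $L=\lfloor\zeta'\Sigma\rfloor$, let $V(x)$ count the type I slots with $W_t=1$ and $X(t)\le x$, and let $\tau=\inf\{x:V(x)\ge L\}$. In all remaining slots, transmit exactly when $X\le\tau$ and $\hat F(X)\le\zeta+w$. This rule is computable because $V$ is observed on the half-line $\{\hat F\le\zeta+w\}$.

### 2) Safety

Other users may share the channel. Given the past, however, the pairs $(X(t),W_t)$ are i.i.d. within a stage and independent of the user's own coins. Let $\bar\beta=\Pr\{W_t=1\}$. The distribution $\bar F$ of $X(t)$ given $W_t=1$ is a mixture of $F$ and $\rho\circ F$, so $\bar F\ge F$. Both $\bar\beta$ and $\bar F$ may depend on the stage.

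In Stage 3, the test is $\pi(\hat F(X))$, where $\pi(u)=\frac12(\mathbb I\{u\le\zeta+w\}+p(u))$. This function is nonincreasing, has integral $\zeta$, and is fixed before Stage 2. Replacing $X\sim F$ by a draw from the $\bar F$ of Stage 2 can only raise the probability of transmitting. It also makes the rank uniform. Given $k$, the miss probability is therefore at most

$$\frac1{k+1}\sum_{i=1}^{k+1}\pi\Big(\frac i{k+1}\Big)\in\Big[\zeta-\frac1{k+1},\ \zeta\Big], \tag{13}$$

with equality to this sum on an unshared channel.

For Stage 4, condition on everything before Stage 3. The sum $\Sigma$ has mean $\bar\beta T_2/2$, and it deviates by $s$ in a given direction with probability at most $T^{-4}$. If its mean is below $s$, the user stays silent except with probability $T^{-4}\le\zeta$. Otherwise $\bar\beta\ge H/T_2$ and $\mathbb E\Sigma^-\le HT_2T^{-4}$. Condition on the types, and apply (7) and then (9):

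$$\mathbb EF(\tau)\le\mathbb E\bar F(\tau)\le\zeta'+\mathbb E\Sigma^-/\bar\beta\le\zeta'+T_2^2T^{-4}\le\zeta.$$

### 3) Regret

The search and Stages 1 and 2 last $o(\sqrt T)$ slots. By Lemma 2(i), for large $T$ all users choose $a^*$, except with probability $O(T^{-3})$. Assume this, so that $W_t$ indicates a busy slot, and consider one user.

The samples in Stages 1 and 2 have sizes of order $T^{2/5}$, and $\rho$ is Lipschitz away from $0$. By the Chernoff and DKW bounds, except with probability $O(T^{-3})$,

$$|\hat\theta-\theta|,\quad\sup_{u\ge\zeta/4}|\hat\rho(u)-\rho(u)|,\quad\sup_x|\hat F(x)-F(x)|\ \le\ T^{-1/6}. \tag{14}$$

All estimates below are uniform on this event. True functions are evaluated at $u=F(x)$ and estimated ones at $\hat F(x)$. Integrals are over the values of $u$ with $\hat F(x)>z$.

By concavity and (14),

$$\rho'(u)-2T^{-1/15}\le y\le\rho'(u-3w)+2T^{-1/15}.$$

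Thus $y\to\rho'$ uniformly, with error $o(\alpha)$ near $\zeta$. Hence $\hat A\to A$, and $\hat v\to v$ and $\hat c\to c$ uniformly. Put $v_+=v+(\eta-\hat\eta)^2(\beta+\theta\rho')$. We claim that

$$c\le(1+o(1))(\hat c+\alpha),\qquad v_+\le(1+o(1))(\hat v+\alpha).$$

The first bound holds near $\zeta$ because the error is $o(\alpha)$, and farther to the right because $c$ is bounded below. For the second, $\rho'\le y+o(\alpha)$ gives $v\le\hat v+o(\alpha)$. It also gives $(y-\rho')^2=o(y+\alpha)$, where $y=O(\hat v)$. Together with (14), this shows that $(\eta-\hat\eta)^2=o(\hat v+\alpha)$. By the definition of $q$,

$$\int\Big(cq+\frac{Av_+}q\Big)\le C+o(1). \tag{15}$$

*Stage 3.* Use (2) and (3). By (13), the unused collision budget costs $O(T_2\,\mathbb E\frac1{k+1})=O(T^{4/15})$. The region $|u-\zeta|\le3w$ contributes $O(T_2w^2)=O(T^{7/15})$. The remaining loss is at most

$$\tfrac12T_2\,\omega\int cq=\sqrt T\int cq.$$

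*Stage 4.* Condition on Stages 1 and 2, and put $G=\beta T_2/2$. Given $X(t)$ and $W_t$, a term of $\Sigma$ has second moment at most $1+(W_t-\hat\eta)^2/p$. Hence

$$\frac{\operatorname{Var}\Sigma}{G^2}\le\frac1{\beta^2\sqrt T}\int\frac{v_+}q+O(1/T_2).$$

DKW gives $\mathbb E\sup_x|V-GF|^2=O(T_2)$. By (8) and Minkowski's inequality,

$$\mathbb E(F(\tau)-\zeta)^2\le\frac{\zeta^2}{\beta^2\sqrt T}\int\frac{v_+}q+o(T^{-1/2}).$$

Except with probability $O(T^{-4})$, both $|\Sigma-G|$ and $\sup_x|V-GF|$ are at most $s$. In that case $\Sigma\ge2s$, $V(\infty)\ge L+1$, and $|F(\tau)-\zeta|=o(w)$. The rule of Stage 4 then reduces to $X\le\tau$. As in (12), the lower bound in (7) and identity (9) give $\mathbb EF(\tau)\ge\zeta-O(1/T_2)$.

A second-order expansion of $\rho$ at $\zeta$ now bounds the regret of Stage 4 by $\sqrt T A\int v_+/q+o(\sqrt T)$. Adding Stage 3, applying (15), and summing over the users completes the proof. ∎

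## Appendix D. Proof of Theorem 3(ii)

Put $\Gamma=\int_\zeta^1\sqrt{vc}$ for the best channel, and choose $\xi>0$ with $C(\nu)(1+\xi)^{-5/2}>C'$. Choose a continuously differentiable probability density $\psi$, with compact support $J\subset(\zeta,1)$, such that $\psi\le(1+\xi)\sqrt{vc}/\Gamma$.

Define $\nu_h$ by (5) on the best channel only. Denote its busy and idle densities by $f_0$ and $f_1$. For $|h|\le h_0$ with $h_0$ small, this model is regular and has the same best channel. Its optimal threshold is $u_h=\zeta(1-h/\beta)$, which lies to the left of $J$. The densities, the threshold and the curvature at the threshold vary continuously with $h$, so $C(\nu_h)\to C(\nu)$.

*Loss.* Apply (2) and (3) to $\nu_h$, keeping the coordinate $u$ of $\nu$. Safety gives $r_t\ge\mathbb E_h\ell_t$, where on the best channel

$$\ell_t=\int\Big|f_1(u)-\frac{\theta\rho'(u_h)}\beta f_0(u)\Big|\;|\phi_t(u)-\mathbb I\{u\le u_h\}|\,du.$$

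Let $J'=[u_{h_0},u_{-h_0}]$. For small $h_0$, the first factor is at least $c(u)/(1+\xi)$ on $J$, and at least $\theta\kappa|u-u_h|/(1+\xi)$ on $J'$.

Define an estimator $\hat h_t$ by $\zeta(1-\hat h_t/\beta)=u_{h_0}+\int_{J'}\phi_t$. Then

$$\int_{J'}(\phi_t-\mathbb I\{u\le u_h\})=\zeta(h-\hat h_t)/\beta.$$

Thus $|\phi_t-\mathbb I\{u\le u_h\}|$, which is at most one, has mass at least $\zeta|h-\hat h_t|/\beta$ on one side of $u_h$ within $J'$. Its first moment about $u_h$ is at least half the square of that mass. Therefore

$$(1+\xi)\ell_t\ge A(\hat h_t-h)^2+e_t,\qquad e_t=\int_Jc\,\phi_t. \tag{16}$$

If another channel is chosen, put $\hat h_t=e_t=0$. Then (16) still holds for small $h_0$, because $\ell_t$ is at least the gap between the channels.

*Information.* The distribution of $u$ does not depend on $h$, and the state is seen only after a transmission. A slot on the best channel thus has Fisher information

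$$\int\phi_t\psi^2\,\frac{f_0+f_1}{f_0f_1}\le(1+\xi)\int\frac{\phi_t\psi^2}v\le\frac{(1+\xi)^3}{\Gamma^2}e_t,$$

and other slots have none.

Fix any nondegenerate closed subinterval $\mathcal I$ of $[-h_0,h_0]$. Put on it a smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [24] states that every estimator has Bayes mean square error at least $1/(I_0+\bar I)$, where $\bar I$ is the prior mean of the Fisher information of the data. It applies here because the likelihood ratio of a history is a polynomial in $h$, bounded above and away from zero.

Let $\bar e$ be the Bayes mean of $\sum_te_t$. By (16),

$$(1+\xi)\sup_{h\in\mathcal I}R_T(\nu_h)\ge\frac{TA}{I_0+(1+\xi)^3\bar e/\Gamma^2}+\bar e\ge\frac{2\Gamma\sqrt{AT}}{(1+\xi)^{3/2}}-I_0\Gamma^2.$$

Hence, for every such interval,

$$\liminf_{T\to\infty}\ \sup_{h\in\mathcal I}R_T(\nu_h)/\sqrt T>C'. \tag{17}$$

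Suppose that $\limsup_TR_T(\nu_h)/\sqrt T<C'$ throughout some closed interval. Since $R_T(\nu_h)$ is continuous in $h$, the sets

$$\{h:R_T(\nu_h)\le C'\sqrt T\text{ for all }T\ge i\},\qquad i=1,2,\dots,$$

are closed and cover that interval. By the Baire category theorem, one of them contains a subinterval. This contradicts (17). ∎
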